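# Exact Black-Box Error Compensation in Greedy Order Takes Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li showed that error-compensated pruning and quantization can be simulated exactly in matrix multiplication time, using the column policy as a black box, if the column order is fixed and no decision inspects weights beyond its own group. We prove that neither condition can be dropped. Our unconditional bounds concern exact, possibly randomized simulation in the same nonuniform scalar model, with a policy that is accessible only through calls and may return real vectors.

If the next column is always the one of least saliency, an $m\times d$ layer with $m\ge d$ costs $\Theta(md^2)$ operations. This holds for a single damped calibration vector and condition number $3/2$. If a square layer is re-ranked every $d^a$ columns, the exponent is exactly $3-a$ for every $a<1$ with $\omega(1,1,a)=2$.

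In fixed order, one threshold test per column on the $p$-th moment of the remaining weights forces $\Omega(md^{2-1/(p-1)})$ operations for each integer $p\ge3$. The exponent per row is optimal in the limit of tall layers. Second moments remain available in matrix multiplication time.

For policies that return only masks, we exclude truly subcubic greedy ordering on a word RAM under the online matrix–vector conjecture. No lower bound is asserted for a fixed rule known to the simulator.

## 1 Introduction

A fast execution of error compensation leaves most of the weight matrix out of date. It collects the errors of many columns and applies them in one product. This is harmless as long as no decision depends on the stale columns. We ask what happens when a decision depends on them only slightly, through the index of the best remaining column or through a single bit.

For SparseGPT [8], Li, Liang, Shi, and Song [16] obtained the square-layer bound

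$$O\left(d^\omega+d^{2+a+o(1)}+d^{1+\omega(1,1,a)-a}\right),\qquad 0\le a\le1. \tag{1}$$

The last term pays for refreshing the whole matrix every $d^a$ columns. Li [15] replaced this schedule by a recursion of cost $O_\varepsilon(d^{\omega+\varepsilon})$ that works for arbitrary causal policies. That paper leaves two extensions untreated: choosing the next column from the current weights, and recalibrating from mutable future columns [15, Sections 8–9].

We show that its simulation theorem extends to neither. With greedy selection, the elementary cubic algorithm is optimal. With periodic selection, the last term of (1) is the true cost over a range of periods. For recalibration, the cost depends on the degree of the statistic that the policy consults.

These are unconditional separations, since $\omega<2.371177$ [6]; a recent preprint gives $\omega\le9/4$ [18]. Let $a_*$ be the largest $a$ with $\omega(1,1,a)=2$. Then $a_*\ge0.321334$ [23], and a further preprint gives $a_*>0.465$ [19].

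**Notation.** Matrices are real, indices start at zero, and $\mathbf 1$ is an all-ones vector. The exponent of multiplying $n^a\times n^b$ by $n^b\times n^c$ matrices is $\omega(a,b,c)$. It is symmetric, monotone, and homogeneous in its arguments. An exponent $\tau>2$ is *admissible* if square multiplication costs $O(n^\tau)$. "Almost every" refers to Lebesgue measure.

### 1.1 The problems and the main results

A *policy* receives a corrected column and returns its compressed replacement. A *simulator* must issue exactly the policy calls of a prescribed procedure, and it learns a reply only by making the call. Section 2 gives the model.

**Definition 1.1 (Greedy order with period $b$).** The inputs are $W\in\mathbb R^{m\times d}$ and a $d\times d$ covariance $H\succ0$. Let $R$ be the set of unprocessed columns, and write $P=(H_{R,R})^{-1}$ for the current $R$. Start from $V=W$ and repeat the following until $R$ is empty.

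1. *Rank.* Select the $\min\{b,|R|\}$ columns $k\in R$ of smallest *saliency* $\|V_{:,k}\|_2^2/P_{kk}$, breaking ties by smaller index. They form a *batch*.
2. *Call and compensate.* For each $j$ in the batch in increasing order, pass $j$ and $v_j=V_{:,j}$ to the policy and receive $q_j\in\mathbb R^m$. Apply
$$V_{:,k}\leftarrow V_{:,k}-(v_j-q_j)P_{jk}/P_{jj}\qquad(k\in R\setminus\{j\}),$$
and delete $j$ from $R$.

The saliency is the column score of structured Optimal Brain Surgeon pruning, as used in ZipLM [14]. In left-to-right order, step 2 is the recurrence

$$v_j=W_{:,j}-\sum_{l<j}e_lU_{lj},\qquad e_j=(v_j-q_j)/U_{jj}, \tag{2}$$

of SparseGPT and GPTQ [8, 9], where $U$ is the upper Cholesky factor of $H^{-1}$.

The hard policies are simple. An *$\eta$-offset policy* answers its $t$-th call by adding a predetermined vector $o_t$ to the column, where $\|o_t\|_\infty\le\eta$. Its total work is $O(md)$.

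**Theorem 1.2 (Greedy order).** *There is an absolute constant $c>0$ with the following properties.*

*(i) Let $n=\min\{m,d\}$, $1\le b\le cn$, and $\eta>0$. Every randomized simulator of cost at most $cmn^2/b$ has an instance on which it is correct with probability at most $e^{-cn/b}$. The instance has an $\eta$-offset policy, $|W_{ij}|\le2$, and*

$$H=I+\frac1{2d}\mathbf 1\mathbf 1^\top,\qquad \kappa_2(H)=\frac32. \tag{3}$$

*(ii) For $b=1$ and $m\ge d$, there is a deterministic simulator of cost $O(md^2)$. For $m=\Theta(d)$ and $b=\lceil d^a\rceil$ with fixed $0\le a<1$, there is one of cost $O_\varepsilon(d^{1+\omega(1,1,a)-a+\varepsilon})$.*

*(iii) In the first case of (ii), the complexity is $\Theta(md^2)$. In the second, the infimal exponent is exactly $3-a$ whenever $a\le a_*$. Both statements hold for deterministic and for bounded-error simulators.*

In particular, a square layer processed in time $d^{\omega+o(1)}$ can afford at most $d^{\omega-2+o(1)}$ evenly spaced rankings.

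The second problem keeps the order fixed and exposes a statistic of the remaining weights.

**Definition 1.3 (Look-ahead).** Fix $\varphi:\mathbb R\to\mathbb R$. The inputs are $W$ and an upper-triangular $U$ with positive diagonal, and the procedure follows (2). Before column $j$, define

$$\mu_i^{(j)}=\sum_{k\ge j}\varphi\Big(W_{ik}-\sum_{l<j}(e_l)_iU_{lk}\Big).$$

With *full look-ahead*, call $j$ also carries these $m$ numbers. With *one-bit look-ahead*, each reply includes a real threshold, and the next call reports only whether its sum $\sum_i\mu_i^{(j)}$ exceeds that threshold. The thresholds of an offset policy are predetermined.

A simulator for full look-ahead gives one for one-bit look-ahead at additional cost $O(md)$.

**Theorem 1.4 (The price of a statistic).** *Let $\varphi$ be analytic and semialgebraic on some open interval $\Lambda$.*

*(i) If $\varphi$ is not a polynomial on $\Lambda$, one-bit look-ahead costs $\Omega(md^2)$. This is optimal if $\varphi$ can be evaluated in $O(1)$ operations.*

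*(ii) If $\varphi$ is a polynomial of degree $p\ge3$ on $\Lambda$, one-bit look-ahead costs $\Omega_p(md^{2-1/(p-1)})$.*

*(iii) Let $\varphi$ be a polynomial on all of $\mathbb R$, of degree at most $p$, where $p\ge2$. For $m=\Theta(d^\alpha)$ with fixed $\alpha\ge1$, and every fixed $0<a\le1$, full look-ahead has a deterministic simulator of cost*

$$O_\varepsilon\left(d^{\,\omega(\alpha,1,a)+1-a/(p-1)+\varepsilon}\right). \tag{4}$$

*The lower bounds hold for all $m\ge1$ and all large $d$, against randomized simulators with any fixed positive success probability. They use $\eta$-offset policies, for any $\eta>0$, and factors $U=I+F$ with $F^2=0$ and $\|F\|_2\le1/8$.*

For $p=2$ and $a=1$, (4) is Li's bound without look-ahead. For $p\ge3$, let $\pi_p(\alpha)$ be the infimal exponent for $\varphi(x)=x^p$, with either kind of look-ahead. Lotti and Romani [17] proved that $\omega(\alpha,1,1)-\alpha\to1$ as $\alpha\to\infty$. Taking $a=1$ and $a=a_*$ in (4) therefore gives

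$$\lim_{\alpha\to\infty}\big(\pi_p(\alpha)-\alpha\big)=2-\frac1{p-1},
\qquad
3-\frac1{p-1}\le\pi_p(1)\le3-\frac{a_*}{p-1}. \tag{5}$$

On a square layer, a policy can thus follow the variance of every remaining row in matrix multiplication time. Following one fourth moment costs $\Omega(d^{8/3})$, and following $\sum|V_{ik}|^{5/2}$ costs $\Theta(d^3)$.

### 1.2 Why the lower bounds work

Cut the execution into rounds. A round of $L$ operations reads at most $2L$ numbers computed earlier. We can move the weights along a manifold of codimension at most $2L$ without changing any of these numbers. If the round had to return a real vector, it would suffice to find such a motion that changes the vector.

Here the round returns only column indices or a bit, and a small motion usually changes neither. The policy therefore places the scores close to a common tie. After magnifying a neighborhood of the tie, each computation path becomes a cylinder: it constrains only a few linear forms in the scores. A volume comparison shows that such cylinders miss the leading score with constant probability. The policy can repeat this in every round, at successively smaller scales.

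What remains is to determine how long a round must be. Column saliencies test $\Omega(md)$ independent directions of a square or tall weight matrix after one fresh reply. A $p$-th moment does so after about $d^{1/(p-1)}$ replies, because its gradient has degree $p-1$ in the errors.

### 1.3 Relation to earlier work

The lower bounds of [15] are reductions from matrix multiplication. They apply to specific fixed-order rules and stop at the multiplication exponent. Ours exceed that exponent, but apply to black-box simulation. Recent fast variants of GPTQ keep a predetermined order [2, 4], and ROSE [21] reorders SparseGPT once, from the initial weights. We know of no earlier bound above matrix multiplication for Definition 1.1 or 1.3.

Counting precomputed parameters is classical. Winograd [24] used it to show that preconditioning leaves a matrix–vector product quadratic. Frandsen, Hansen, and Miltersen [7] proved lower bounds for dynamic algebraic problems by counting the stored values that a sequence of operations must read. Clifford, Grønlund, and Larsen [5] obtained randomized cell-probe bounds for matrix–vector queries over large finite fields. Our argument starts from this principle. In those results the answers are field elements, whereas ours are discrete.

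For discrete answers, Rabin [20] showed that finding a maximum deterministically takes linearly many analytic tests. Randomization reduces this to $O(\log^2n)$ polynomial tests [22], so counting comparisons cannot prove our bounds. Studying a randomized tree infinitesimally near a flat is an idea of Grigoriev, Karpinski, Meyer auf der Heide, and Smolensky [11]. Bürgisser [3], following Lickteig, uses a related perturbation to pass from decision to evaluation. Our technical contribution is Lemma 3.1, which combines these two viewpoints, together with the constructions that give sharp exponents.

Bounds shaped like (1) also occur for dynamic matrix inversion, where their optimality was derived from hinted matrix–vector conjectures [10]. Those conjectures have since been refuted for thin hints [1]. Theorems 1.2 and 1.4 use no hypothesis. Their upper bounds combine Li's recursion with lazy updates and the standard expansion of a polynomial kernel into monomials.

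## 2 A black-box interface for error compensation

For fixed dimensions, a deterministic simulator is a finite computation tree. An *operation* is an addition, subtraction, multiplication, division, nonnegative square root, or comparison. Its operands, at most two, are inputs, earlier values, or arbitrary real constants. An undefined operation aborts the run. This is the scalar model of [15].

The tree also has *call nodes*. Such a node is labeled by the discrete part of a call, passes previously available values to the policy, and makes the reply available to later nodes. A run is *correct* if its sequence of calls is the prescribed one. The *cost* is the largest number of operations on a path. Calls and the policy's own work are free.

A randomized simulator is a finitely supported distribution over such trees. It has *bounded error* if it is correct with probability at least $2/3$ on every instance.

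Li's recursion is a simulator in this sense. We use it in the following form.

**Lemma 2.1 (Causal transport [15, Theorems 3.1 and 7.1]).** *Let $\Gamma$ be strictly upper triangular of order $D$. Suppose $x_0,\dots,x_{D-1}\in\mathbb R^m$ arrive in order, and $\sum_{l<j}x_l\Gamma_{lj}$ is due before $x_j$ arrives. All these sums can be delivered in $O(D^\tau+mD^{\tau-1})$ operations for admissible $\tau$. If $m=\Theta(D^\beta)$, they can be delivered in $O_\varepsilon(D^{\omega(\beta,1,1)+\varepsilon})$ operations.*

This is the case $W=0$, $U=I+\Gamma$, $q_j=v_j-x_j$ of the cited theorems.

## 3 Short computations see few directions

Both unconditional lower bounds reduce from one query game. Let $\mathcal X$ be a nonempty bounded open semialgebraic set and $\mathcal Y$ a bounded open box. Let $f:\mathcal X\times\mathcal Y\to\mathbb R^N$ be analytic and semialgebraic.

An algorithm first receives $x\in\mathcal X$. In each of $T$ rounds it receives a query $(y,\theta)\in\mathcal Y\times\mathbb R^N$ and answers a question about the residual $f(x,y)-\theta$.

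- In the *leader game*, $N\ge4$. The answer is a set of at most $N/4$ indices. It is correct if it contains the index of a residual coordinate of largest magnitude.
- In the *sign game*, $N=1$. The answer states whether the residual is positive.

Only operations between a query and its answer are charged. Any finite computation is free at other times.

We say that $f$ *has $h$ independent queries* if, for almost every $x$, there are $y_1,\dots,y_h\in\mathcal Y$ for which the linear map

$$w\longmapsto\big(D_xf(x,y_1)w,\dots,D_xf(x,y_h)w\big)\in\mathbb R^{Nh} \tag{6}$$

is onto.

### 3.1 Magnifying a tie

We use cylindrical decomposition, and the fact that a semialgebraic map is $C^1$ with locally constant rank outside a set of lower dimension [13].

**Lemma 3.1 (Limit cells are cylinders).** *Let $f$ have $h$ independent queries. Consider a finite tree with two stages. The first reads only $\xi=(x,\xi')$, where $\xi'$ is a list of further real inputs. The second may also read $(y,\theta)$ and performs at most $L$ operations. Let $\ell_\delta(\xi,y,g)$ be the leaf reached when $\theta=f(x,y)-\delta g$.*

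*For almost every $(\xi,y)$, each leaf $\ell$ has a subspace $S_\ell\subseteq\mathbb R^N$ and an open, possibly empty set $C_\ell\subseteq\mathbb R^N$ such that*

$$\operatorname{codim}S_\ell\le 2L/h,\qquad C_\ell+S_\ell=C_\ell.$$

*Almost every $g\in\mathbb R^N$ lies in exactly one $C_\ell$, and satisfies $\ell_\delta(\xi,y,g)=\ell$ for all sufficiently small $\delta>0$.*

*Proof.* For a leaf $\ell$, let $\psi_\ell(\xi)$ list the first-stage values, including coordinates of $\xi$, that are second-stage operands on the path to $\ell$. There are at most $2L$ of them. Suppose two inputs have the same first-stage path, the same query, and the same value of $\psi_\ell$. If one of them reaches $\ell$, so does the other.

For almost every $\xi$, the first-stage path is locally constant, and for each leaf $\ell$ extending it, $\psi_\ell$ is $C^1$ of constant rank near $\xi$. Fix such a $\xi$ for which (6) is onto. For these leaves put

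$$K_\ell=\ker D\psi_\ell(\xi),\qquad S_\ell=D_\xi f(x,y)\,K_\ell.$$

For all other leaves, take $S_\ell=\mathbb R^N$ and $C_\ell=\varnothing$.

The space $K_\ell$ has codimension at most $2L$ and does not depend on $y$. Its image under (6), applied to the $x$-component, has codimension at most $2L$. This image is contained in $\prod_iD_\xi f(x,y_i)K_\ell$, so some factor has codimension at most $2L/h$. A minor witnessing that rank is a nonzero analytic function on the connected set $\mathcal Y$. Hence $\operatorname{codim}S_\ell\le2L/h$ for almost every $y$, simultaneously for the finitely many leaves.

The sets of $(\xi,y,g,\delta)$ with $\delta>0$ that reach the various leaves are semialgebraic. Take a cylindrical decomposition adapted to them, with $\delta$ last. Call $(\xi,y,g)$ *stable* if it belongs to an open base cell. Over such a cell, the first band above $\delta=0$ belongs to one leaf. Its upper boundary is either continuous and positive, or infinite. Thus $\ell_\delta$ is constant on a neighborhood of a stable point, uniformly for small $\delta$. Denote this value by $\ell_0$. Almost every point is stable, so for almost every $(\xi,y)$, almost every $g$ is stable.

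Let $A_\ell$ be the open set of stable $g$ with $\ell_0(\xi,y,g)=\ell$, and put $C_\ell=A_\ell+S_\ell$. It remains to show that every stable $g'\in C_\ell$ belongs to $A_\ell$.

Write $g'=g+D_\xi f(x,y)w$ with $g\in A_\ell$ and $w\in K_\ell$. By the constant rank theorem, there is a curve $\xi(\delta)=\xi+\delta w+o(\delta)$ along which $\psi_\ell$ is constant. Present the same query $y$, $\theta=f(x,y)-\delta g$, to both $\xi$ and $\xi(\delta)$. For small $\delta$ the first input reaches $\ell$, and therefore the second does too. The scaled residual of the second input satisfies

$$\frac{f(x(\delta),y)-\theta}{\delta}\longrightarrow g+D_\xi f(x,y)w=g'.$$

Stability at $(\xi,y,g')$ now gives $\ell_0(\xi,y,g')=\ell$. $\square$

### 3.2 Cylinders miss the leader

**Lemma 3.2 (A volume comparison).** *Let $N\ge4$. Suppose finitely many measurable sets $C_\ell=C_\ell+S_\ell$ partition $\mathbb R^N$ up to a null set, where each $S_\ell$ is a subspace of codimension at most $N/4$. Assign to each a set $J_\ell$ of at most $N/4$ indices. Let $g$ be uniform in $\mathcal B=[-1,1]^N$. With probability at least $1/16$, the set assigned to $g$ contains no index $k$ with $|g_k|=\|g\|_\infty$.*

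*Proof.* Put $\mathcal B'=(1-1/N)\mathcal B$. The subspace $S'_\ell=\{s\in S_\ell:s_{J_\ell}=0\}$ has dimension $r\ge N/2$. Let $A\subseteq C_\ell$ be a coset of $S'_\ell$ that meets $\mathcal B'$, and choose $g^0\in A\cap\mathcal B'$. The dilation

$$g\longmapsto g+\frac1{2N}(g-g^0)$$

moves each coordinate of a point of $\mathcal B'$ by at most $1/N$. It therefore maps $A\cap\mathcal B'$ into $A\cap\mathcal B$, and

$$\operatorname{vol}_r(A\cap\mathcal B)\ge\Big(1+\frac1{2N}\Big)^r\operatorname{vol}_r(A\cap\mathcal B')\ge\frac54\operatorname{vol}_r(A\cap\mathcal B').$$

Every point of $A\cap(\mathcal B\setminus\mathcal B')$ is a miss. Its coordinates in $J_\ell$ equal those of $g^0$ and have magnitude at most $1-1/N$, while some other coordinate is larger. Integrating over cosets and summing over $\ell$, the probability of a miss is at least $\frac14(1-1/N)^N\ge\frac1{16}$. $\square$

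### 3.3 Summing the rounds

**Theorem 3.3 (Online lower bound).** *Let $f$ have $h$ independent queries, and let $\delta_0>0$. In either game, suppose a randomized algorithm always uses at most $ThN/512$ charged operations. Then there are $x$ and a fixed sequence of $T$ queries on which all its answers are correct with probability at most $e^{-T/60}$. These queries satisfy $\|f(x,y_t)-\theta_t\|_\infty\le\delta_0$.*

*Proof.* Draw $x\in\mathcal X$, $y_t\in\mathcal Y$, and $g_t\in[-1,1]^N$ independently and uniformly. Put $\theta_t=f(x,y_t)-\delta_tg_t$, where the constants $0<\delta_t\le\delta_0$ will be chosen in order. Whether a given answer is correct depends only on $g_t$.

Call a round *lost* unless it is answered correctly within $L=\lfloor hN/8\rfloor$ charged operations. Rounds after an abort are lost. Let $Z_t=2^{-k}$ when exactly $k$ of the first $t$ rounds are lost.

Suppose $\delta_1,\dots,\delta_{t-1}$ have been fixed. The history $\xi=(x,y_1,\theta_1,\dots,y_{t-1},\theta_{t-1})$ has an absolutely continuous distribution. Together with the coins, it determines $Z_{t-1}$. For each value of the coins, apply Lemma 3.1. The first stage is everything before query $t$, and the second is round $t$, cut off after $L$ operations. The cylinders have codimension at most $N/4$.

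In the leader game, assign $J_\ell=\varnothing$ to leaves without an answer. By Lemma 3.2, the conditional probability of a loss tends to a limit of at least $1/16$ as $\delta_t\downarrow0$, for almost every $(\xi,y_t)$. In the sign game the codimension is zero. There is then only one limit leaf, and the limit is at least $1/2$. In both games, dominated convergence gives

$$\lim_{\delta_t\downarrow0}\mathbb EZ_t\le\frac{31}{32}\,\mathbb EZ_{t-1}.$$

Choose $\delta_t$ so small that $\mathbb EZ_t\le\frac{32}{33}\mathbb EZ_{t-1}$.

At most $T/64$ rounds can exceed $L$ operations. If all answers are correct, only those rounds are lost. By Markov's inequality, this has probability at most

$$2^{T/64}(32/33)^T\le e^{-T/60}.$$

The inputs were drawn independently of the coins, so some fixed input satisfies the same bound. $\square$

## 4 Nearest neighbors inside greedy ranking

### 4.1 One calibration vector

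The covariance (3) arises from the calibration vector $\mathbf 1/\sqrt{2d}$ with unit damping. More generally, let $H=I+\mathbf 1\mathbf 1^\top/K$. When $r$ columns remain,

$$P=I-\frac{\mathbf 1\mathbf 1^\top}{K+r},\qquad \frac{P_{jk}}{P_{jj}}=-\frac1{K+r-1}\quad(j\ne k).$$

All diagonal entries of $P$ agree, and all remaining columns receive the same correction. Thus $V_{:,k}=W_{:,k}-z$, where $z$ starts at zero and changes by

$$z\leftarrow z+\frac{q_j-v_j}{K+r-1}. \tag{7}$$

Ranking selects the remaining columns of $W$ nearest to $z$, and a single reply can move $z$ to any point. In a fixed order, the whole procedure would cost $O(md)$.

*Proof of Theorem 1.2(i).* Take $K=2d$ and

$$N=\lfloor n/2\rfloor,\qquad h=m-N-1,\qquad T=\lfloor N/(4b)\rfloor-1.$$

Let $\mathcal X$ consist of the $N\times h$ matrices $A$ whose rows $a_k$ have norm less than one. Put $\mathcal Y=(-\delta_0,\delta_0)^h$ and $f(A,y)=Ay$. Any basis of $\mathbb R^h$ inside $\mathcal Y$ makes (6) onto, so $f$ has $h$ independent queries.

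We turn a simulator into an algorithm for the leader game. Let $u_k$ be the $k$-th unit vector of $\mathbb R^N$. Before the first query, form the $2N$ weight columns

$$w_{k,\sigma}=\Big(\sigma a_k,\ \sigma u_k,\ \sqrt{1-\|a_k\|_2^2}\Big),\qquad 0\le k<N,\quad\sigma=\pm1.$$

Fill the other $d-2N$ columns with $(0,0,2)$. At $z=(y,-\theta,0)$, a filler has squared distance $4+\|z\|_2^2$, whereas

$$\|w_{k,\sigma}-z\|_2^2=2+\|z\|_2^2-2\sigma(Ay-\theta)_k. \tag{8}$$

Number the batches from zero. Answer every call by $q_j=v_j$, except the last call of each of the first $T$ batches. At the last call of batch $t-1$, read query $t$ and put $z_t=(y_t,-\theta_t,0)$, with $z_0=0$. Reply with

$$q_j=v_j+(2d+r-1)(z_t-z_{t-1}).$$

This takes at most $3m$ operations and moves $z$ to $z_t$. Run the simulator until it issues the last call of batch $t$. Answer the query with the set $J$ of all $k$ for which $w_{k,+}$ or $w_{k,-}$ has been named in some call so far. Its size is at most $(T+1)b\le N/4$.

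Suppose the simulator is correct, and let $k$ maximize $|(Ay_t-\theta_t)_k|$. If a column of pair $k$ was selected before batch $t$, then $k\in J$. Otherwise both columns remain. By (8), every nearest remaining column then belongs to a maximizing pair, and batch $t$ contains such a column. In both cases the answer is correct.

A simulator of cost $C$ therefore gives a game algorithm with at most $C+3mT$ charged operations. Take $c=10^{-6}$. The assumption $1\le b\le cn$ implies $N\ge n/3$, $h\ge m/3$, $T\ge n/(24b)$, and

$$T\Big(\frac{hN}{512}-3m\Big)\ge\frac{Tmn}{10^4}\ge\frac{cmn^2}{b}.$$

If $C\le cmn^2/b$, Theorem 3.3 supplies fixed $A$ and fixed queries on which the simulator is correct with probability at most $e^{-T/60}\le e^{-cn/b}$. For these queries, our replies form an offset policy. Since $\|z_t\|_\infty\le(\sqrt h+1)\delta_0$, its offsets are at most $\eta$ when $\delta_0$ is small enough. $\square$

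### 4.2 A matching schedule

*Proof of Theorem 1.2(ii) and (iii).* Deleting a column from $R$ replaces $P$ by a Schur complement. Direct execution therefore costs $O(md+d^2)$ per column, after one inversion. This proves the bound for $b=1$.

Now let $m=\Theta(d)$ and $b=\lceil d^a\rceil$. Inversion and Cholesky factorization of order $s$ cost $O(s^\tau)$ [15, Appendix A]. Begin each batch with $V$ and $P$ current, and rank in $O(d^2)$ operations. For the batch $G$ and the remaining set $R'=R\setminus G$, compute

$$U_{GG}^\top U_{GG}=P_{GG},\qquad U_{GR'}=U_{GG}^{-\top}P_{GR'},$$

with $U_{GG}$ upper triangular. Inside the batch the procedure is (2), so Lemma 2.1 executes it in $O(b^\tau+db^{\tau-1})$ operations. With $E_G$ the matrix of its errors, finish by setting

$$V_{:,R'}\leftarrow V_{:,R'}-E_GU_{GR'},\qquad P\leftarrow P_{R'R'}-U_{GR'}^\top U_{GR'}.$$

The rectangular products cost $O_\varepsilon(d^{\omega(1,1,a)+\varepsilon})$ in each of $O(d^{1-a})$ batches, which also covers ranking. All other work totals $O(d^\tau)$. It is absorbed because splitting a square product gives $\omega\le1-a+\omega(1,1,a)$.

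Part (iii) follows from (i) and (ii), since $e^{-cn/b}\le1/e<2/3$. $\square$

## 5 The moment exponent

### 5.1 How many replies expose every weight

*Proof of Theorem 1.4(i) and (ii).* Let $n=\lfloor d/2\rfloor$. Choose a pattern $B\in\{0,1\}^{s\times n}$ as follows.

- In case (i), take $s=1$ and $B=\mathbf 1^\top$.
- In case (ii), take the least $s$ with $\binom{s}{p-1}\ge n$. Give $B$ distinct columns, each with $p-1$ ones. Then $s=\Theta_p(d^{1/(p-1)})$.

Let $\mathcal X$ consist of the $m\times n$ matrices with entries in a bounded open interval whose closure lies in $\Lambda$. For a sufficiently small box $\mathcal Y\subset\mathbb R^{m\times s}$ around zero, the function

$$f(x,y)=\sum_{i,k}\varphi\big(x_{ik}-(yB)_{ik}\big)$$

is analytic and semialgebraic.

We claim that $f$ has $mn$ independent queries. Equivalently, for almost every $x$, the gradients $\nabla_xf(x,y)$ span $\mathbb R^{m\times n}$ as $y$ varies. Suppose $(c_{ik})$ is orthogonal to all of them. Varying only row $i$ of $y$ shows that

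$$\sum_kc_{ik}\,\varphi'\big(x_{ik}-y_{i,:}B_{:,k}\big)\quad\text{is constant in }y_{i,:}. \tag{9}$$

In case (ii), consider the product of the $p-1$ variables indexed by the support of $B_{:,k}$. This monomial occurs in the $k$-th function in (9) with a nonzero coefficient, because $\varphi'$ has degree $p-1$. No other function involves all these variables. Hence $c_{ik}=0$.

In case (i), differentiating (9) at zero gives

$$\sum_kc_{ik}\varphi^{(r)}(x_{ik})=0,\qquad 2\le r\le n+1.$$

The functions $\varphi'',\dots,\varphi^{(n+1)}$ are linearly independent. Otherwise $\varphi$ would solve a linear differential equation with constant coefficients and would extend from $\Lambda$ to an entire function. Being semialgebraic, it satisfies a nonzero polynomial equation, which persists on $\mathbb C$. The extension would then have polynomial growth and be a polynomial.

It follows that $\det[\varphi^{(r)}(x_{ik})]_{r,k}$ is a nonzero analytic function of row $i$. It is nonzero almost everywhere, and again all $c_{ik}$ vanish. This proves the claim.

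We now embed the sign game. The first $d-n$ columns are *sources* and have weight zero. The last $n$ columns are *targets* and hold $x$. Divide an initial segment of the sources into $T=\lfloor n/s\rfloor$ windows of length $s$. Let $F$ equal $B/(8d)$ on the block from each window to the targets, and zero elsewhere. Then $F^2=0$ and $\|F\|_2\le\|F\|_F\le1/8$. Put $U=I+F$.

No source is ever corrected. At the first call of window $t$, read the query $(y_t,\theta_t)$. Choose the replies in this window so that its error matrix is $8d(y_t-y_{t-1})$, where $y_0=0$. After the window, the target block is $x-y_tB$. The total statistic is then $f(x,y_t)$ plus a known multiple of $\varphi(0)$ from the remaining sources.

With the last reply of the window, return $\theta_t$ plus that constant as the threshold. All other thresholds may be zero. The bit carried by the next call answers the query. The replies cost at most $2ms+1$ operations per window, and shrinking $\mathcal Y$ bounds their offsets by $\eta$.

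By Theorem 3.3, a simulator whose success probability exceeds $e^{-T/60}$ on all these instances has cost greater than

$$T\Big(\frac{mn}{512}-2ms-1\Big).$$

Since $s=o(d)$, this is $\Omega(md^2/s)$, and $e^{-T/60}\to0$. Both lower bounds follow. Direct execution gives the matching upper bound in (i). $\square$

### 5.2 Expanding one window at a time

The upper bound uses the same count of monomials. The derivative $\varphi^{(p)}$ is constant, so only monomials of degree below $p$ need a separate coefficient in each row.

*Proof of Theorem 1.4(iii).* Let $V^{(j)}=W-\sum_{l<j}e_lU_{l,:}$. By (2), its columns $k<j$ are exactly the replies $q_k$. It therefore suffices to maintain $\sum_k\varphi(V^{(j)}_{ik})$ over all $d$ columns. Subtracting the running sums of $\varphi$ over the replies gives $\mu_i^{(j)}$, at total cost $O(md)$.

Use windows of length at most $s=\lceil d^{a/(p-1)}\rceil$. At the start of a window $G$, let $V$ be fully current. For $e\in\mathbb R^G$, Taylor's formula in multi-index notation gives

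$$\sum_k\varphi\big(V_{ik}-e^\top U_{G,k}\big)=\sum_{|\beta|\le p}c_{i\beta}e^\beta,
\qquad
c_{i\beta}=\frac{(-1)^{|\beta|}}{\beta!}\sum_k\varphi^{(|\beta|)}(V_{ik})\,(U_{G,k})^\beta. \tag{10}$$

There are $D=O(s^{p-1})=O(d^a)$ multi-indices of degree below $p$. Their coefficients come from $p$ products of shape at most $m\times d\times D$. For $|\beta|=p$, the coefficient $c_{i\beta}=c_\beta$ does not depend on $i$. Splitting off one variable obtains all these coefficients from one product of shape $D\times d\times s$. Since $D=O(m)$ and $s=O(d^a)$, every product costs $O_\varepsilon(d^{\omega(\alpha,1,a)+\varepsilon})$.

We evaluate (10) at the errors received so far, with the later errors set to zero. When $e_j$ arrives, we add the terms whose largest variable index is $j$. Over the window, only $O(s^{p-1})$ terms per row have degree below $p$ or contain their last variable at least twice. Evaluate these directly.

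Reading monomials entrywise across the rows, the other terms at step $j$ sum to

$$e_j\odot\sum_{\substack{|\gamma|=p-1\\ \max\operatorname{supp}\gamma<j}}c_{\gamma+[j]}\,e^\gamma, \tag{11}$$

where $\odot$ is the entrywise product and $[j]$ is the unit multi-index. The sum in (11) is a known linear combination of vectors that are available before step $j$. So is the correction $\sum_{l\in G,\,l<j}e_lU_{lj}$ needed for $v_j$.

One application of Lemma 2.1 delivers both. For each $j\in G$, list two positions that request these sums and supply zero vectors. Follow them by positions that supply $e_j$ and the monomials of degree $p-1$ with largest index $j$. The list has length $O(d^a)$. After padding it to length $\Theta(d^a)$, the lemma gives cost $O_\varepsilon(d^{\omega(\alpha,a,a)+\varepsilon})$.

Finally, update $V$ by one $m\times s\times d$ product. Each window costs $O_\varepsilon(d^{\omega(\alpha,1,a)+\varepsilon})$, and there are $O(d^{1-a/(p-1)})$ windows. $\square$

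## 6 A conditional bound for mask policies

An offset policy supplies new real numbers, whereas a pruning policy supplies only a mask. For masks we prove a conditional result on the word RAM.

The online matrix–vector (OMv) conjecture states that no bounded-error algorithm multiplies an $n\times n$ Boolean matrix by $n$ vectors, arriving one at a time, in total time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$. Henzinger, Krinninger, Nanongkai, and Saranurak [12] show that it implies the same bound for deciding whether $u^\top Mv>0$ for $n$ online pairs $u,v\in\{0,1\}^n$.

**Theorem 6.1 (Half masks).** *Consider Definition 1.1 with $b=1$, $m=d$ even, integer weights of magnitude at most $d$, and $H=I+\mathbf 1\mathbf 1^\top/(12d^5)$. Let the black-box policy answer each selected index with a mask that removes exactly half the positions of that column. Under the OMv conjecture, no bounded-error word-RAM algorithm produces the order online in time $O(d^{3-\varepsilon})$, for any $\varepsilon>0$.*

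*Proof.* Put $K=12d^5$. Let $\rho$ be the sum of the removed parts of the *original* columns selected so far. Induction in (7) gives $\|z\|_\infty\le2d^2/K$. Each step changes $Kz+\rho$ by at most $3d^2/K$ per coordinate, and hence

$$|\langle W_{:,k},Kz+\rho\rangle|\le3d^5/K=1/4.$$

If all columns of $W$ have equal norm, the selected column therefore minimizes the integer $\langle W_{:,k},\rho\rangle$.

Given $M\in\{0,1\}^{n\times n}$ with rows $M_k$, let $\iota_k$ be the $k$-th unit vector and define

$$a_k=\big(-2M_k,\ 2(\mathbf 1-M_k),\ 2n\,\iota_k,\ 1,\ \mathbf 1_{2n}\big)\in\mathbb Z^h,\qquad h=5n+1.$$

These vectors have equal norm. Take $d=8h$. Use $d-n$ identical sources $(\mathbf 1,\mathbf 1,a_0,a_0)$, followed by the $n$ targets $(\mathbf 1+a_k,\mathbf 1-a_k,0,0)$, and append $4h$ zero rows. All columns have equal norm.

Our masks remove entries from the first two blocks and use the zero rows to reach exactly half. Let $x$ be the first block of $\rho$ minus the second. The integer score of target $k$ exceeds that of a source by $\langle a_k,x\rangle$. A source mask can change $x$ by any vector in $\{-1,0,1\}^h$. For $x=(v,0,\mathbf 1-u,1,r\mathbf 1_{2n})$ with $r\in\{0,1,2\}$,

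$$\langle a_k,x\rangle=1-2(Mv)_k+2n(1-u_k)+2nr.$$

This is negative if $r=0$ and $u_k(Mv)_k>0$, and positive otherwise.

We maintain the invariant that, before each query, a source awaits its mask and $x\in\{0,1\}^h$. It holds initially by the tie rule. On query $(u,v)$, move $x$ to the displayed form with $r=0$. The next column is a target exactly when some remaining target has $u_k(Mv)_k>0$.

If it is a source, the invariant holds again. If it is a target, remove the last $2n$ entries of its first block, which sets $r=2$. The next column is a source; use it to set $r=1$. Another source follows, restoring the invariant. A query thus consumes at most two sources and one target.

We may assume $\varepsilon\le1$. Check the rows of already consumed targets directly, and restart the algorithm after every $\lceil n^{1-\varepsilon/2}\rceil$ queries. The direct checks and the restarts each cost $O(n^{3-\varepsilon/2})$ in total. A majority over $O(\log n)$ independent copies makes all answers correct with probability at least $2/3$. This contradicts the conjecture. $\square$

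## 7 The role of the black box

The cubic cost lies in finding the order while the replies arrive. A completed order can be checked much faster.

**Proposition 7.1 (Checking an order).** *Let $m=O(d)$. Given $W$, $H$, a column order, and the matrix $Q$ of replies, all saliencies at all steps can be computed in $O(d^\tau)$ operations for every admissible $\tau$.*

*Proof.* Permute the columns into the given order. Compute $U$ and $E=(W-Q)U^{-1}$. Before step $j$, the denominator of column $k$ is $\sum_{l\ge j}U_{lk}^2$. Let $\Gamma$ be the strictly lower-triangular part of $E^\top E$, and put $Z=E^\top W-\Gamma U$. Then $Z_{jk}=\langle e_j,V^{(j)}_{:,k}\rangle$, so

$$\|V^{(j+1)}_{:,k}\|_2^2=\|V^{(j)}_{:,k}\|_2^2-2U_{jk}Z_{jk}+U_{jk}^2\|e_j\|_2^2.$$

Prefix and suffix sums finish the computation in $O(d^2)$ operations. $\square$

Unlike the reductions of [15], the proof of Theorem 1.2 uses nearly tied scores. On its hard family with $\eta\le1$, the nonuniform model makes this necessary. Suppose every selection cut has gap at least $\delta$, where $0<\delta\le1/2$. A tree can maintain $z$ and locate the entries of $W$ and of each $z$ by binary search. Its path then determines the order, at total cost $O(md\log(m/\delta))$. The lower bounds for full look-ahead involve no such ties, because there the threshold appears only in the reduction.

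Three questions remain open. For $a>a_*$, our two bounds on the re-ranking exponent differ. The square moment exponent is located only within (5), although the lower end is attained if $\omega=2$. Finally, our arguments do not cover a fixed rule known in advance, such as deleting each selected column entirely. A subcubic exact algorithm for such a rule may exist, but it would have to use the rule itself and could not serve all policies through their calls alone.
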